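# Weak derivatives of resolvents and generalized equations: rigidity and strange terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations in a Hilbert space whose set-valued part has a resolvent that is only weakly directionally differentiable. This property passes to the solution map for every set-valued part if and only if the linearized single-valued part is a compact perturbation of the Riesz map. If it holds in every equivalent inner product, the usual linearized equation is valid. For subdifferentials there is a dichotomy: either the resolvent is differentiable in the strong sense, or weak differentiability fails for an open and dense set of inner products. The second case occurs for the $L^1$-norm on $H_0^1$. There we compute a weak derivative containing a capacitary term that is nonlinear in the friction coefficient.

**Keywords.** generalized equation, resolvent, weak directional differentiability, twice epi-differentiability, quasi-variational inequality, strange term

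**MSC (2020).** 49J53, 47J22, 49J40, 35B27

## 1 Introduction

We are concerned with the local solution map $S\colon u\mapsto y$ of
$$0\in A(y,u)+B(y). \tag{1}$$
The unknown $y$ lies in a real Hilbert space $Y$ and the parameter $u$ in a Banach space $U$. The map $A(\cdot,u)$ is locally strongly monotone and Lipschitz, and $B$ is maximally monotone.

Wachsmuth [13, Theorem 12] proved that $S$ is directionally differentiable at $u^*$ whenever $A$ and the resolvent $J_B$ are directionally differentiable at the corresponding points. With $y^*=S(u^*)$, the derivative $\delta=S'(u^*;h)$ solves
$$0\in A'(y^*,u^*;\delta,h)+DB(\delta), \tag{2}$$
where $DB$ is the operator whose resolvent is $J_B'$. In particular, differentiability of $J_B$ depends neither on the step size nor on the inner product. He also observed that $DB$ is still maximally monotone if the difference quotients of $J_B$ converge only weakly, but that his proof then breaks down [13, Remarks 10 and 13(ii)].

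These quotients are bounded, so weak convergence is what a compactness argument provides. We therefore ask: *for which $A$ and which $B$ does weak differentiability pass from $J_B$ to $S$, and is it a property of $B$ at all?*

The theory of strong derivatives is well developed. For $B=\partial j$, directional differentiability of $J_B$ is equivalent to twice epi-differentiability of $j$ in the sense of Mosco [11, Theorems 3.9, 4.3]. This equivalence was extended to nonsymmetric and nonlinear $A$ in [7, Theorem 4.1]. For general $B$, see [1] and [13, Lemma 16].

Less is known about weak derivatives. Weak and strong second derivatives of convex functions are distinguished in [4]. The weak differentiability results of [7] assume a form of twice epi-differentiability. The necessary condition [7, Theorem 2.7] requires the images of the quotients under the linearization of $A$ to converge strongly, which for (1) means strong differentiability. For the $L^1$-norm on $H_0^1$, weak differentiability is proved in [9] under assumptions on the active set; see also [6]. The instability of inversion under weak operator convergence is familiar from homogenization, see, e.g., [14]. Finally, [2] characterizes slice convergence of convex sets by Wijsman convergence in all equivalent norms. There the limit is prescribed, whereas we assume only that limits exist.

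We obtain the following answers.

1. Weak differentiability passes from $J_B$ to $S$ for all $B$ exactly when $A_y(y^*,u^*)$ differs from the Riesz map by a compact operator (Theorem 5).
2. It passes to $S$ for all Fréchet differentiable $A$ exactly when the resolvent is weakly differentiable in every equivalent inner product. The mere existence of these derivatives forces (2) (Theorem 7). This condition is strictly weaker than the hypothesis on $J_B$ in [13] (Example 8).
3. For $B=\partial j$, weak differentiability for an open set of operators or inner products implies strong differentiability (Theorem 10). Thus twice epi-differentiability is necessary not only for strong differentiability, as in [7, 11], but for any weak differentiability that survives small perturbations of the operator.
4. For the inequality studied in [9], there is a state at which the solution map is weakly but not strongly differentiable for every friction coefficient, and (2) is false (Theorem 14).

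Section 2 contains notation and two lemmas. Section 3 treats (1), Section 4 treats quasi-generalized equations, and Section 5 is devoted to the $L^1$-norm.

## 2 Notation

We identify $Y^\star$ with $Y$, so that the Riesz map is $I$. Let $\mathcal C$ be the open convex set of bounded linear operators $L$ on $Y$ with $\langle Lv,v\rangle\ge\mu_L\|v\|^2$ for some $\mu_L>0$. Its self-adjoint elements form the set $\mathcal C_s$ and represent the equivalent inner products. A map is *weakly directionally differentiable* if its one-sided difference quotients converge weakly in every direction.

We fix $\xi^*\in B(y^*)$ and put $q^*=y^*+\xi^*$. For $t>0$ and $L\in\mathcal C$, let
$$B_t(\delta):=\frac{B(y^*+t\delta)-\xi^*}{t},\qquad S_L^t:=(L+B_t)^{-1}.$$
Then $S_L^t(k)$ is the difference quotient of $(L+B)^{-1}$ at $Ly^*+\xi^*$ in the direction $k$. Monotonicity gives
$$\mu_L\|\delta-S_L^t(k)\|\le\|L\delta+\xi-k\|\qquad\text{whenever }\xi\in B_t(\delta). \tag{3}$$
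Hence $S_L^t$ is Lipschitz with constant $1/\mu_L$, and $S_L^t(0)=0$. Our main object is
$$\mathcal W:=\{L\in\mathcal C \mid S_L^t(k)\text{ has a weak limit }S_L'(k)\text{ as }t\searrow0,\text{ for all }k\in Y\}.$$
Thus $I\in\mathcal W$ says that $J_B$ is weakly directionally differentiable at $q^*$. For $M\in\mathcal C_s$, the relation $M\in\mathcal W$ says the same of the resolvent in the inner product $\langle M\cdot,\cdot\rangle$. The choice $M=\rho^{-1}I$ corresponds to $J_{\rho B}$.

For $L\in\mathcal W$, the map $S_L'$ is positively homogeneous, and we define $D_L$ by
$$\operatorname{graph}D_L:=\{(S_L'(k),\,k-LS_L'(k))\mid k\in Y\}.$$
The operator $D_I$ is the operator $DB$ from (2). If $t_n\searrow0$ and $\xi_n\in B_{t_n}(\delta_n)$, then (3) shows that
$$(\delta_n,\xi_n)\rightharpoonup(\delta,\xi)\ \text{ and }\ L\delta_n+\xi_n\to L\delta+\xi\quad\Longrightarrow\quad\xi\in D_L(\delta). \tag{4}$$

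Parts (ii) and (iii) of the next lemma are variants of [13, Remark 10, Theorem 12].

**Lemma 1.**

(i) $\mathcal W$ is relatively closed in $\mathcal C$.

(ii) For $L\in\mathcal W$, the operator $D_L$ is maximally monotone and $S_L'=(L+D_L)^{-1}$.

(iii) Suppose that, for one $L\in\mathcal C$, $S_L^t(k)$ converges strongly for all $k$. Then this holds for every $M\in\mathcal C$, and $D_M=D_L$. In particular, $J_B$ is directionally differentiable at $q^*$.

*Proof.* By (3), $\|S_L^t(k)-S_M^t(k)\|\le\|L-M\|\|k\|/(\mu_L\mu_M)$ uniformly in $t$. This gives (i).

For $v_t=S_L^t(k_1)-S_L^t(k_2)$ we have $\langle Lv_t,v_t\rangle\le\langle k_1-k_2,v_t\rangle$. The left-hand side is weakly lower semicontinuous in $v_t$, so $D_L$ is monotone. It is maximal since $L+D_L$ is onto.

In (iii), each $(\delta,\xi)\in\operatorname{graph}D_L$ is a strong limit of points of $\operatorname{graph}B_t$. Choose the point with $M\delta+\xi=k$. Then (3) gives $S_M^t(k)\to\delta$. ∎

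The second lemma is a gliding hump construction.

**Lemma 2.** Let $v_n,p_n,w_n\rightharpoonup0$ with $\|v_n\|\to\nu>0$, and let $F\subset Y$ be a finite-dimensional subspace.

(a) If $\limsup\|p_n\|<\varepsilon\nu$, there is a self-adjoint $T$ with $\|T\|\le\varepsilon$ and $T|_F=0$ such that $Tv_n-p_n\to0$ along one subsequence and $Tw_n\to0$ along another.

(b) If $\liminf\langle p_n,v_n\rangle>0$, there is $M\in\mathcal C_s$ such that $Mv_n-p_n\to0$ along a subsequence.

*Proof.* Put $E_0=F$. Given finite-dimensional spaces $E_0,\dots,E_{i-1}$, let $P_i$ be the orthogonal projection onto the complement of their sum. Since $I-P_i$ has finite rank, there is $n_i>n_{i-1}$ such that
$$\hat v_i=P_iv_{n_i},\qquad\hat p_i=P_ip_{n_i},\qquad\hat w_i=P_iw_{n_i}$$
are within $1/i$ of $v_{n_i},p_{n_i},w_{n_i}$. Let $E_i$ be their span. The spaces $E_i$ are mutually orthogonal.

(a) For large odd $i$, let $T|_{E_i}$ be $\|\hat p_i\|/\|\hat v_i\|$ times a self-adjoint isometry of $E_i$, chosen such that $T\hat v_i=\hat p_i$. A reflection or the identity will do. Let $T$ vanish on the orthogonal complement of these spaces. The odd and the even $i$ give the two subsequences.

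(b) For large $i$, define $M$ on $E_i$ by the BFGS formula
$$M=I-\frac{\hat v_i\otimes\hat v_i}{\|\hat v_i\|^2}+\frac{\hat p_i\otimes\hat p_i}{\langle\hat p_i,\hat v_i\rangle},$$
and let $M=I$ on the orthogonal complement of these spaces. Then $M\hat v_i=\hat p_i$. Each block differs from $I$ only on $\operatorname{span}\{\hat v_i,\hat p_i\}$. There it is positive semidefinite and bounded uniformly in $i$, with determinant $\langle\hat p_i,\hat v_i\rangle/\|\hat v_i\|^2$. These determinants are bounded away from zero, so $M\in\mathcal C_s$. ∎

## 3 Generalized equations

### 3.1 Reduction to linear operators

**Assumption 3.** We have $A(y^*,u^*)=-\xi^*$. On a ball around $y^*$, the map $A(\cdot,u)$ is strongly monotone and Lipschitz with constants $\mu_A$ and $\ell_A$, for all $u$ near $u^*$. Moreover, $A$ is Fréchet differentiable at $(y^*,u^*)$, with partial derivatives $A_y$ and $A_u$.

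Then $A_y\in\mathcal C$. By [13, Theorem 4], (1) has a unique solution $S(u)$ in this ball for $u$ near $u^*$.

**Lemma 4.** Let Assumption 3 hold. If $A_y\in\mathcal W$, then $S$ is weakly directionally differentiable at $u^*$, and its derivative in the direction $h$ is the unique solution of
$$0\in A_y\delta+A_uh+D_{A_y}(\delta).$$
Conversely, if $S$ is weakly directionally differentiable at $u^*$ and $A_u$ has dense range, then $A_y\in\mathcal W$.

*Proof.* Let $\delta_t=(S(u^*+th)-y^*)/t$. Monotonicity gives
$$\mu_At\|\delta_t\|\le\|A(y^*,u^*+th)-A(y^*,u^*)\|=O(t).$$
Expanding $A$, we find $-A_uh+o(1)\in A_y\delta_t+B_t(\delta_t)$. By (3), $\delta_t-S_{A_y}^t(-A_uh)\to0$. Both claims follow, since the maps $S_{A_y}^t$ are uniformly Lipschitz. ∎

### 3.2 Compact perturbations

We first determine the operators that work for every $B$.

**Theorem 5.** For $L\in\mathcal C$, the following are equivalent.

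(i) $L-I$ is compact.

(ii) For every maximally monotone $B$ and every point of its graph, $I\in\mathcal W$ implies $L\in\mathcal W$ and $D_L=D_I$.

(iii) For every $B=\partial j$ with $j$ proper, convex and lower semicontinuous, and every point of its graph, $I\in\mathcal W$ implies $L\in\mathcal W$.

The implication (i)⇒(ii) also holds with any $M\in\mathcal C$ in place of $I$.

*Proof.* (i)⇒(ii). Let $M\in\mathcal W$ with $L-M$ compact, and let $\delta_n=S_L^{t_n}(k)\rightharpoonup\delta$ with $t_n\searrow0$. Then $M\delta_n+(k-L\delta_n)$ converges strongly, so (4) gives $k-L\delta\in D_M(\delta)$. Thus $(L+D_M)^{-1}(k)$ is the only weak accumulation point of $S_L^t(k)$.

(ii)⇒(iii) is trivial.

(iii)⇒(i). Suppose that $L-I$ is not compact. The Cayley transform $C=(L+I)^{-1}(L-I)$ has norm at most one and is not compact. Hence there are unit vectors $e_n\rightharpoonup0$ with $\|Ce_n\|\ge\gamma>0$.

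Take a smooth radial function $\chi$ on $Y$ with $\chi(q)=1$ for $\|q\|\le1/2$ and $\chi(q)=0$ for $\|q\|\ge1$. The bump
$$\beta_{c,r,g}(q):=\langle g,q-c\rangle\,\chi((q-c)/r)$$
vanishes for $\|q-c\|\ge r$ and has gradient $g$ for $\|q-c\|\le r/2$. Its Hessian is bounded by $K\|g\|/r$, where $K\ge1$ depends only on $\chi$. Fix a unit vector $a$ and put
$$\varepsilon=\frac1{16K},\qquad\eta=\frac{\varepsilon\gamma}{4K},\qquad c_n=a-2\varepsilon Ce_n,\qquad\psi_n=\beta_{a,1/2,\varepsilon e_n}+\beta_{c_n,\varepsilon\gamma,\eta a}.$$
Then $\psi_n(q)=0$ for $\|q-a\|\ge1/2$, and $\|\nabla^2\psi_n\|\le1/2$. With $t_n=8^{-n}$, define
$$\psi(q):=\tfrac14\|q\|^2+\sum_nt_n^2\,\psi_n(q/t_n).$$
The summands are supported in the disjoint annuli $t_n/2\le\|q\|\le3t_n/2$. Therefore $\psi$ is $C^1$ with $\nabla\psi(0)=0$, and $0\le\nabla^2\psi\le I$ away from the origin. By Moreau's theorem [12], a nonexpansive gradient of a convex function is a proximal map. So $\nabla\psi=J_B$ for some $B=\partial j$. We take $y^*=\xi^*=0$.

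We claim that $S_I^t(q)\rightharpoonup q/2$ for every $q\ne0$. The difference $S_I^t(q)-q/2$ is either zero or equal to $\tau^{-1}\nabla\psi_n(\tau q)$, where $\tau=t/t_n$, $\tau\|q\|\in[1/2,3/2]$, and $n\to\infty$ as $t\searrow0$. The gradient of the first bump at $\tau q$ tends weakly to zero because $e_n\rightharpoonup0$. The second bump vanishes near $\tau q$ for large $n$, because $Ce_n\rightharpoonup0$ gives $\liminf\|c_n-\tau q\|\ge2\varepsilon\gamma$. Hence $I\in\mathcal W$.

Now let $k=\frac12(L+I)a$. For $t=2t_n$, the point $ta$ lies in none of the annuli. Thus $(a/2,a/2)\in\operatorname{graph}B_t$ and $S_L^t(k)=a/2$.

For $t=t_n$, put $g_n=\varepsilon e_n+\eta a$ and $q_n=a-2Cg_n$. Since $\|q_n-a\|\le1/4$ and $\|q_n-c_n\|\le\varepsilon\gamma/2$, we have $\nabla\psi_n(q_n)=g_n$. So $(q_n/2+g_n,\,q_n/2-g_n)\in\operatorname{graph}B_{t_n}$, and
$$L(q_n/2+g_n)+q_n/2-g_n=\tfrac12(L+I)q_n+(L-I)g_n=k.$$
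Consequently,
$$S_L^{t_n}(k)=a/2+(I-C)g_n\rightharpoonup a/2+2\eta(L+I)^{-1}a\ne a/2,$$
and $L\notin\mathcal W$. ∎

In infinite dimensions, the theorem applies to $L=\rho^{-1}I$ with $\rho\ne1$. So weak differentiability of a proximal map depends on the step size, in contrast to [13, Corollary 14].

### 3.3 Arbitrary inner products

Next, we determine the operators $B$ that work for every $A$. The idea is that a single perturbation can imitate two different problems along two sequences of scales.

**Lemma 6.** Let $L\in\mathcal C$ and $\varepsilon\in(0,\mu_L)$ be such that $L+T\in\mathcal W$ for all self-adjoint $T$ with $\|T\|\le\varepsilon$. Suppose that $t_n\searrow0$, $k_n\rightharpoonup k$, $z_n:=S_L^{t_n}(k_n)\rightharpoonup z$ and
$$\limsup\|k_n-k\|<\varepsilon\liminf\|z_n-z\|.$$
Then $z=S_L'(k)$.

*Proof.* We may assume that $\|z_n-z\|$ converges. Put $\delta_n=S_L^{t_n}(k)$ and $\delta=S_L'(k)$. Apply Lemma 2(a) with
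$$v_n=z_n-z,\qquad p_n=k-k_n,\qquad w_n=\delta_n-\delta,\qquad F=\operatorname{span}\{z,\delta\}.$$
Along the first subsequence,
$$(L+T)z_n+B_{t_n}(z_n)\ni k_n+Tv_n\to k,$$
so $S_{L+T}^{t_n}(k)\rightharpoonup z$ by (3). Along the second,
$$(L+T)\delta_n+B_{t_n}(\delta_n)\ni k+Tw_n\to k,$$
so $S_{L+T}^{t_n}(k)\rightharpoonup\delta$. Since $L+T\in\mathcal W$, the two limits agree. ∎

**Theorem 7.** If $L$ and $\varepsilon$ are as in Lemma 6, then every $M$ with $\|M-L\|<\varepsilon$ belongs to $\mathcal W$ and satisfies $D_M=D_L$. Moreover, the following are equivalent.

(i) The resolvent is weakly directionally differentiable in every equivalent inner product, i.e., $\mathcal C_s\subset\mathcal W$.

(ii) $\mathcal W=\mathcal C$ and $D_L=D_I$ for all $L\in\mathcal C$.

(iii) For every $A$ satisfying Assumption 3, $S$ is weakly directionally differentiable at $u^*$.

In this case, the weak derivative of $S$ is the unique solution of (2).

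*Proof.* Let $\|M-L\|<\varepsilon$, and let $z$ be a weak accumulation point of $S_M^t(k)$ as $t\searrow0$. Choose $t_n\searrow0$ with $z_n=S_M^{t_n}(k)\rightharpoonup z$ and $\|z_n-z\|\to\nu$. We have $z_n=S_L^{t_n}(k_n)$ with $k_n=k-(M-L)z_n$. By (3) if $\nu=0$, and by Lemma 6 if $\nu>0$,
$$z=S_L'(k-(M-L)z).$$
This means $z=(M+D_L)^{-1}(k)$, which proves the first assertion.

Assume (i). Then $M\mapsto D_M$ is locally constant on the convex set $\mathcal C_s$, so $D_M=D_I$ there. Let $L\in\mathcal C$ and $z_n=S_L^{t_n}(k)\rightharpoonup z$ with $\|z_n-z\|\to\nu$. There is $M\in\mathcal C_s$ with $(M-L)(z_n-z)\to0$ along a subsequence. Indeed, take $M=I$ if $\nu=0$, and otherwise use Lemma 2(b) with $v_n=z_n-z$ and $p_n=Lv_n$. Now (4) gives $k-Lz\in D_M(z)=D_I(z)$. Hence $z=(L+D_I)^{-1}(k)$, and (ii) follows.

By Lemma 4, (ii) implies (iii) and (2). The choice $A(y,u)=M(y-y^*)-\xi^*-u$ with $U=Y$ shows that (iii) implies (i). ∎

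These conditions do not imply strong differentiability.

**Example 8.** Let $Y=L^2(0,1)$ and define $g\colon\mathbb R\to Y$ by $g(s)(x)=\frac12s\sin(x\log|s|)$ and $g(0)=0$. Its Lipschitz constant is at most $1/\sqrt2$. Therefore $B(y)=y+g(\int_0^1y\,dx)$ is maximally monotone. At $y^*=\xi^*=0$,
$$(L+I)S_L^t(k)=k-g(ts_t)/t,\qquad s_t:=\int_0^1S_L^t(k)\,dx.$$
Since $s_t$ is bounded, the Riemann–Lebesgue lemma gives $g(ts_t)/t\rightharpoonup0$. Hence $\mathcal W=\mathcal C$ and $D_L=I$. However, $\|g(ts_t)/t\|\to|\int_0^1(L+I)^{-1}k\,dx|/\sqrt8$, which is nonzero for suitable $k$.

The gap closes if $A$ is only required to be directionally differentiable. This gives a converse of [13, Theorem 12].

**Proposition 9.** Suppose that $S$ is weakly directionally differentiable at $u^*$ for every $A$ that satisfies Assumption 3 with directional in place of Fréchet differentiability. Then $J_B$ is directionally differentiable at $q^*$.

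*Proof.* The choice $A(y,u)=y-q^*-u$ gives $I\in\mathcal W$. Suppose that $S_I^t(k)$ does not converge strongly to $\delta=S_I'(k)$ for some unit vector $k$. Then $\delta\ne0$, because $\|S_I^t(k)\|^2\le\langle k,S_I^t(k)\rangle$.

Choose a strictly decreasing sequence $t_n\to0$ such that the vectors $v_n=S_I^{t_n}(k)-\delta$ are nonzero and $\|v_n\|\to\nu>0$. Put $e(t_n)=v_n/\|v_n\|$, and $e(u)=0$ for all other $u\in\mathbb R$. The map
$$A(y,u)=y-q^*-uk+\tfrac12\langle e(u),y-y^*\rangle k$$
is admissible at $(y^*,0)$, since $e(u)\rightharpoonup0$ as $u\to0$. The difference quotients of $S$ in the direction $h=1$ satisfy
$$\delta_t=S_I^t((1-s_t)k),\qquad s_t=\tfrac12\langle e(t),\delta_t\rangle.$$
In particular, $|s_t|\le|1-s_t|/2$, so $s_t\in[-1,1/3]$. The values $t\notin\{t_n\}$ show that the weak limit of $\delta_t$ is $\delta$.

Along a subsequence, $s_{t_n}\to s$ and $\delta_{t_n}\rightharpoonup(1-s)\delta$. Hence $s=0$. But then $\delta_{t_n}-\delta-v_n\to0$, which gives $s=\nu/2$, a contradiction. ∎

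### 3.4 Rigidity of subdifferentials

In this subsection, $B=\partial j$ with $j$ proper, convex and lower semicontinuous. Then $B_t=\partial j_t$ with
$$j_t(z)=\frac{j(y^*+tz)-j(y^*)-t\langle\xi^*,z\rangle}{t^2}.$$

**Theorem 10.** Exactly one of the following holds.

(a) $J_B$ is directionally differentiable at $q^*$.

(b) For every $L\in\mathcal C$, there are self-adjoint $T$ of arbitrarily small norm with $L+T\notin\mathcal W$.

In case (b), $\mathcal C\setminus\mathcal W$ is open and dense in $\mathcal C$, and $\mathcal C_s\setminus\mathcal W$ is open and dense in $\mathcal C_s$.

*Proof.* By Lemma 1, (a) excludes (b), and (b) implies the last sentence. Suppose that (b) fails, so that Lemma 6 applies to some $L$ and $\varepsilon$. Fix $t_n\searrow0$, write $S_n=S_L^{t_n}$, and put
$$\nu(k):=\liminf_{n\to\infty}\|S_n(k)-S_L'(k)\|.$$
The function $\nu$ is Lipschitz and $\nu(0)=0$. We will show that $\nu$ is constant near any $k_0$ with $\nu(k_0)>0$. The level set $\{\nu=\nu(k_0)\}$ is then open and closed and does not contain $0$, which is impossible. Hence $\nu\equiv0$. Since $(t_n)$ is arbitrary, (a) follows from Lemma 1(iii).

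*Step 1: weak continuity near $k_0$.* Choose $r>0$ with $2r<\varepsilon(\nu(k_0)-2r/\mu_L)$. We claim that, along any subsequence,
$$k_n\rightharpoonup k,\quad\|k_n-k_0\|\le r\qquad\Longrightarrow\qquad S_n(k_n)\rightharpoonup S_L'(k). \tag{5}$$
Suppose that $z_n=S_n(k_n)\rightharpoonup z$ along a further subsequence. Then $\|z_n-S_n(k_0)\|\le r/\mu_L$, and hence $\|z-S_L'(k_0)\|\le r/\mu_L$. This gives $\liminf\|z_n-z\|\ge\nu(k_0)-2r/\mu_L$. Since $\|k_n-k\|\le2r$, Lemma 6 yields $z=S_L'(k)$.

*Step 2: passage to the proximal maps.* Let $\delta_n=S_n(k_0)$ and $\xi_n=k_0-L\delta_n$, with weak limits $\delta$ and $\xi$. Define
$$G_n(x)=J_{B_{t_n}}(\delta_n+\xi_n+x)-\delta_n,\qquad G(x)=J_{D_L}(\delta+\xi+x)-\delta.$$
The maps $G_n$, $I-G_n$ and $G$ are monotone and nonexpansive, and they vanish at $0$. With $r'=r/(1+\|L\|)$, we claim that
$$x_n\rightharpoonup x,\quad\|x_n\|\le r'\qquad\Longrightarrow\qquad G_n(x_n)\rightharpoonup G(x). \tag{6}$$
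Indeed, the pairs
$$(z_n,\zeta_n):=(\delta_n+G_n(x_n),\ \xi_n+x_n-G_n(x_n))\in\operatorname{graph}B_{t_n} \tag{7}$$
satisfy $\|Lz_n+\zeta_n-k_0\|\le r$ and $z_n=S_n(Lz_n+\zeta_n)$. By (5), each weak accumulation point $(z,\zeta)$ lies in $\operatorname{graph}D_L$. Moreover, $z+\zeta=\delta+\xi+x$. Thus $z=\delta+G(x)$.

*Step 3: strong convergence of $G_n$.* Fix $x$ with $\|x\|\le r'/2$ and put $p_n=\frac12(G_n(x)-G(x))$. Then $\|p_n\|\le\|x\|$, and $p_n\rightharpoonup0$ by (6). Since $B_{t_n}$ is a subdifferential, $G_n$ is the gradient of a $C^1$ function [12]. Integrating around the parallelogram spanned by $x$ and $p_n$ gives
$$\int_0^1\langle G_n(x+sp_n)-G_n(sp_n),p_n\rangle\,ds=\int_0^1\langle G_n(sx+p_n)-G_n(sx),x\rangle\,ds.$$
The right-hand side tends to zero by (6) and dominated convergence. As $G_n$ is monotone and nonexpansive, the left-hand side is at least
$$\langle G_n(x),p_n\rangle-\tfrac12\|p_n\|^2=\tfrac32\|p_n\|^2+\langle G(x),p_n\rangle.$$
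Therefore $p_n\to0$, i.e., $G_n(x)\to G(x)$ strongly.

*Step 4: conclusion.* For $k$ near $k_0$, put $z=S_L'(k)$, $\zeta=k-Lz$ and $x=z+\zeta-\delta-\xi$. Then $\|x\|\le r'/2$ and $G(x)=z-\delta$. By Step 3, the pairs (7) with $x_n=x$ satisfy
$$z_n-\delta_n\to z-\delta,\qquad Lz_n+\zeta_n\to k.$$
By (3), $S_n(k)-z_n\to0$. Hence $S_n(k)-S_n(k_0)\to S_L'(k)-S_L'(k_0)$ strongly, and $\nu(k)=\nu(k_0)$. ∎

Example 8 shows that the theorem is false for general maximally monotone operators. If the linearized equation is also required to hold, two step sizes suffice.

**Proposition 11.** Let $L_1,L_2\in\mathcal W\cap\mathcal C_s$ satisfy $L_2-L_1\in\mathcal C$ and $D_{L_1}=D_{L_2}$. Then $J_B$ is directionally differentiable at $q^*$.

*Proof.* For $L\in\mathcal W\cap\mathcal C_s$, let $V_t(L,k)$ be the minimum of $\frac12\langle Lz,z\rangle+j_t(z)-\langle k,z\rangle$ over $z\in Y$. It vanishes at $k=0$, and its gradient in $k$ is $-S_L^t(k)$. Hence
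$$V_t(L,k)=-\int_0^1\langle S_L^t(sk),k\rangle\,ds\to-\tfrac12\langle S_L'(k),k\rangle. \tag{8}$$
For $(\delta,\xi)$ in the common graph of $D_{L_1}$ and $D_{L_2}$, put
$$E_t^i:=\min_z\Big(\tfrac12\langle L_i(z-\delta),z-\delta\rangle+j_t(z)-\langle\xi,z\rangle\Big)=V_t(L_i,L_i\delta+\xi)+\tfrac12\langle L_i\delta,\delta\rangle.$$
By (8), both values tend to $-\frac12\langle\xi,\delta\rangle$. Inserting the minimizer $\delta_t=S_{L_2}^t(L_2\delta+\xi)$ of the second problem into the first gives
$$\tfrac12\langle(L_2-L_1)(\delta_t-\delta),\delta_t-\delta\rangle\le E_t^2-E_t^1\to0.$$
Now apply Lemma 1(iii). ∎

**Remark 12.** In [13], $B$ may also depend on $u$. Theorem 10 does not extend to that setting without a further assumption. If $B(\cdot,u)$ is the normal cone map of the singleton $\{g(u)\}$, with $g$ from Example 8, then $S=g$ for every $A$. This map is weakly but not strongly directionally differentiable at $0$.

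## 4 Quasi-generalized equations

We turn to
$$0\in A(y,u)+B(y-\Phi(y,u)). \tag{9}$$
Let $(y^*,u^*)$ be a solution, and form $\mathcal W$ and $D_L$ at the point $(z^*,\xi^*)$, where $z^*=y^*-\Phi(y^*,u^*)$ and $\xi^*=-A(y^*,u^*)$. We suppose that $A$ satisfies Assumption 3 and that $\Phi$ is Fréchet differentiable at $(y^*,u^*)$. We also impose the smallness condition [13, Assumption 18]. It holds, for instance, if the maps $\Phi(\cdot,u)$ have a common local Lipschitz constant less than $\mu_A/\ell_A$.

**Corollary 13.** Put $L=A_y(I-\Phi_y)^{-1}$.

(i) If $L\in\mathcal W$, the local solution map of (9) is weakly directionally differentiable at $u^*$, and its derivative solves
$$0\in A_y\delta+A_uh+D_L(\delta-\Phi_y\delta-\Phi_uh).$$
This applies with $D_L=D_{A_y}$ if $A_y\in\mathcal W$ and $\Phi_y$ is compact. It applies with $D_L=D_I$ if $\mathcal C_s\subset\mathcal W$.

(ii) Let $B=\partial j$, and suppose that $J_B$ is not directionally differentiable at $z^*+\xi^*$. For $M\in\mathcal C$, consider
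$$A(y,u)=M(y-y^*)-\xi^*-u,\qquad\Phi(y)=y^*-z^*+P(y-y^*).$$
Then the solution map is not weakly directionally differentiable at $u^*=0$ for an open and dense set of linear operators $P$ in the ball $\|P\|<\mu_M/\|M\|$.

*Proof.* By [13, Lemmas 22–24], the substitution $z=y-\Phi(y,u)$ has a local inverse $y=\Psi(z,u)$ that is uniformly Lipschitz in $z$. It turns (9) into (1) with the locally strongly monotone and Lipschitz operator $\tilde A(z,u)=A(\Psi(z,u),u)$.

The contraction property gives $\|\Psi(z,u)-y^*\|=O(\|z-z^*\|+\|u-u^*\|)$. Expanding $\Phi$ then shows that $\Psi$ is Fréchet differentiable at $(z^*,u^*)$, with derivative $(k,h)\mapsto(I-\Phi_y)^{-1}(k+\Phi_uh)$. So $\tilde A_z=L$ and $\tilde A_u=A_u+L\Phi_u$, and the quotients of $y$ converge weakly if and only if those of $z$ do.

Part (i) now follows from Lemma 4 and Theorems 5 and 7. Part (ii) follows from Lemma 4 and Theorem 10, because $P\mapsto M(I-P)^{-1}$ maps the ball homeomorphically onto an open subset of $\mathcal C$. ∎

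## 5 Applications

Let $Y=H_0^1(\Omega)$ with the norm $\|\nabla\cdot\|_{L^2}$, and let $j=\|\cdot\|_{L^1(\Omega)}$. We write equations in $H^{-1}(\Omega)$, so that $I$ corresponds to $-\Delta$. With $y^-=\max(-y,0)$,
$$\partial j(y)=\{1-2\lambda\mid0\le\lambda\le1,\ \lambda y=-y^-\text{ a.e.}\}.$$

### 5.1 A strange term in the linearized friction problem

Let $\Omega=(-2,2)^3$ and $\Gamma=\{0\}\times[0,1]^2$. For $\rho>0$, denote by $S_\rho\colon H^{-1}(\Omega)\to H_0^1(\Omega)$ the solution map of
$$u\in-\Delta y+\rho\,\partial j(y).$$

**Theorem 14.** There is $y^*\in H_0^1(\Omega)$ with $y^*>0$ a.e. such that, for every $\rho>0$, the map $S_\rho$ is weakly but not strongly directionally differentiable at $u^*=-\Delta y^*+\rho$. Its derivative in the direction $h$ is the unique solution of
$$-\Delta\delta-c(\rho)\,\delta^-\,\mathcal H^2|_\Gamma=h, \tag{10}$$
where
$$c(\rho)=\frac{4\pi}3\int_0^1\frac{\rho\vartheta^2\,d\vartheta}{1+\rho(1-\vartheta^2)}=\frac{4\pi}3\Big(\sqrt{1+1/\rho}\,\operatorname{arsinh}\sqrt\rho-1\Big).$$

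Equation (2) would require $c$ to be linear in $\rho$, whereas it grows logarithmically. The proof adapts the correctors of Cioranescu and Murat [8], and nonlinear terms of this kind are known in homogenization [10]. Here the data are fixed, and the differentiation itself produces the microstructure: each $t$ activates the wells of $y^*$ at height $O(t)$.

*Proof. Step 1: the state.* For each $n\ge7$, divide $\Gamma$ into $n^2$ squares $\Gamma_i$ of side $1/n$. We call these indices $i$ the $n$th layer, and $n$ always denotes the layer of $i$. Let $x_i$ be the center of $\Gamma_i$ shifted by $(n^{-1/2},0,0)$, and put
$$r_n=n^{-3},\qquad R_n=n^{-3/2}/8.$$
Then $2r_n\le R_n$, and the open balls with centers $x_i$ and radii $R_n$ are pairwise disjoint. Let $K_i$ be the open ball with center $x_i$ and radius $r_n$. Define
$$y_0=\min\{1,\operatorname{dist}(\cdot,\Gamma\cup\partial\Omega)\}^{3/4},\qquad y_i=r_n^2+\frac{\operatorname{dist}(\cdot,K_i)}{r_n},\qquad y^*=\min\{y_0,\inf_iy_i\}.$$
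We have $y_0\in H_0^1(\Omega)$. Moreover, $y_i\ge1$ for $|x-x_i|\ge2r_n$, while $r_n^2\le y_0\le Cn^{-3/8}$ for $|x-x_i|\le2r_n$. Hence $y^*=r_n^2$ on $K_i$, and
$$\int_{\{y_i<y_0\}}|\nabla y_i|^2\,dx\le Cr_nn^{-3/8}.$$
Since $\sum_nn^2r_nn^{-3/8}<\infty$, it follows that $y^*\in H_0^1(\Omega)$.

For small $s>0$, we have
$$\sum_{i:\,r_n^2\le s}|K_i|\le Cs,\qquad\Big|\{y^*\le s\}\setminus\bigcup_iK_i\Big|\le Cs^{4/3}. \tag{11}$$
The first bound follows from $\sum_{n\ge s^{-1/6}}n^{-7}\le Cs$. In the second, $\{y_0\le s\}$ contributes $O(s^{4/3})$, and the shells of thickness $sr_n$ around the balls with $r_n^2\le s$ contribute $O(s^2)$.

Clearly, $S_\rho(u^*)=y^*$. The difference quotient $\delta_t$ in the direction $h$ satisfies
$$-\Delta\delta_t-\frac{2\rho}t\lambda_t=h,\qquad0\le\lambda_t\le1,\qquad\lambda_t\phi_t=-\phi_t^-,\qquad\phi_t:=\frac{y^*}t+\delta_t. \tag{12}$$
The operator in (10) is strongly monotone and Lipschitz, hence a homeomorphism, and $h\mapsto\delta_t$ is nonexpansive. It therefore suffices to prove $\delta_t\rightharpoonup\delta$ when $\delta\in C_c^\infty(\Omega)$ and $h$ is defined by (10).

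*Step 2: the corrector.* Let $b=1+\|\delta\|_\infty$ and $\sigma_n=r_n^2/t$. From now on, sums run over the layers with $\sigma_n\le b$, i.e., $n\ge N_t:=(bt)^{-1/6}$. Note that $\sum_nn^{-7}/t\le C$. Define
$$\Theta(\tau)=\Big(\operatorname{Proj}_{[0,1]}\big(1-\tfrac{\tau-1}\rho\big)\Big)^{1/2},\qquad\theta_i=\Theta\Big(\frac{\delta^-(x_i)}{\sigma_n}\Big),\qquad Z_i=\{\theta_ir_n<|x-x_i|<r_n\}.$$
The density $\frac{2\rho}t\mathbf 1_{Z_i}$ has mass
$$m_i=\frac{8\pi\rho}{3t}\,n^{-9}(1-\theta_i^3).$$
Its Newton potential $v_i$ is radially nonincreasing. It equals $\rho\sigma_n(1-\theta_i^2)$ for $|x-x_i|\le\theta_ir_n$, and $m_i/(4\pi|x-x_i|)$ outside $K_i$. Distinguishing the cases $\theta_i=1$, $0<\theta_i<1$ and $\theta_i=0$, we obtain
$$\sigma_n+\delta(x_i)+v_i\le0\ \text{ on }Z_i,\qquad\sigma_n+\delta(x_i)+v_i\ge0\ \text{ a.e. on }K_i\setminus Z_i. \tag{13}$$

Put $w_i=\max(v_i-m_i/(4\pi R_n),0)$, and let $\omega_i$ be the uniform probability measure on the sphere $|x-x_i|=R_n$. Then
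$$-\Delta w_i=\frac{2\rho}t\mathbf 1_{Z_i}-m_i\omega_i,\qquad\|\nabla w_i\|_{L^2}^2\le\rho b\,m_i,\qquad\frac{m_i}{R_n}\le CN_t^{-3/2}.$$
The $w_i$ vanish outside disjoint balls, and $\sum_im_i\le C$. So $w^t:=\sum_iw_i\ge0$ is bounded in $H_0^1(\Omega)$. Its support shrinks to $\Gamma$, and hence $w^t\rightharpoonup0$.

*Step 3: convergence of the forces.* We show that
$$\sum_im_i\omega_i\to c(\rho)\,\delta^-\mathcal H^2|_\Gamma\qquad\text{strongly in }H^{-1}(\Omega). \tag{14}$$
Let $Q_i$ be the axis-parallel cube with center $x_i$ and side $1/n$, and let $\Gamma_i'=\Gamma_i+(n^{-1/2},0,0)$ be its middle section. Take $v\in C_c^\infty(\Omega)$. By Cauchy–Schwarz in polar coordinates, the means of $v$ over the spheres around $x_i$ of radii $R_n$ and $1/(2n)$ differ by at most $(4\pi R_n)^{-1/2}\|\nabla v\|_{L^2(Q_i)}$. By the scaled trace and Poincaré inequalities, the latter mean differs from the mean over $\Gamma_i'$ by at most $Cn^{1/2}\|\nabla v\|_{L^2(Q_i)}$. In addition,
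$$\int_\Gamma|v(x+(n^{-1/2},0,0))-v(x)|\,d\mathcal H^2\le n^{-1/4}\|\nabla v\|_{L^2(\Omega)}.$$
The $n^2$ cubes of one layer do not overlap. So, for any coefficients with $|a_i|\le1$,
$$\Big\|\sum_{i\text{ in layer }n}a_i\big(n^{-2}\omega_i-\mathcal H^2|_{\Gamma_i}\big)\Big\|_{H^{-1}}\le Cn^{-1}R_n^{-1/2}+n^{-1/4}\le Cn^{-1/4}.$$
Consequently, $\sum_im_i\omega_i$ differs by $O(N_t^{-1/4})$ in $H^{-1}(\Omega)$ from $g_t\mathcal H^2|_\Gamma$, where
$$g_t(x)=\frac{4\pi\rho}9\sum_n\frac{6n^{-7}}t\big(1-\theta_{i(n,x)}^3\big)$$
and $i(n,x)$ is the index in layer $n$ with $x\in\Gamma_i$.

We have $6n^{-7}/t=(1+O(1/n))(\sigma_n-\sigma_{n+1})$. Moreover, $\delta^-(x_{i(n,x)})\to\delta^-(x)$ uniformly over $n\ge N_t$, and $\Theta$ is monotone. Comparison with Riemann sums shows that, boundedly and for a.e. $x\in\Gamma$,
$$g_t(x)\to\frac{4\pi\rho}9\int_0^\infty\Big(1-\Theta\big(\delta^-(x)/\sigma\big)^3\Big)d\sigma=\frac{4\pi\rho}9\int_0^1\frac{3\vartheta^2\,\delta^-(x)}{1+\rho(1-\vartheta^2)}\,d\vartheta=c(\rho)\,\delta^-(x).$$
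The first equality is Fubini's theorem, since for $z\ge0$ and $\vartheta\in(0,1)$ we have $\Theta(z/\sigma)<\vartheta$ if and only if $\sigma<z/(1+\rho(1-\vartheta^2))$. Thus $g_t$ converges in $L^2(\Gamma)$, and (14) follows.

*Step 4: comparison.* Put $\tilde\delta_t=\delta+w^t$, $\tilde\lambda_t=\sum_i\mathbf 1_{Z_i}$ and $\tilde\phi_t=y^*/t+\tilde\delta_t$. By (14),
$$-\Delta\tilde\delta_t-\frac{2\rho}t\tilde\lambda_t=h+o(1)\qquad\text{in }H^{-1}(\Omega).$$
We subtract (12) and test with $\tilde\delta_t-\delta_t=\tilde\phi_t-\phi_t$. Since
$$(\tilde\lambda_t-\lambda_t)(\tilde\phi_t-\phi_t)\le\tilde\lambda_t\tilde\phi_t+\tilde\phi_t^-=:e_t,$$
this gives
$$\|\tilde\delta_t-\delta_t\|^2\le o(1)\,\|\tilde\delta_t-\delta_t\|+\frac{2\rho}t\int_\Omega e_t\,dx.$$
The function $e_t$ vanishes where $y^*>bt$. On the balls $K_i$ with $n\ge N_t$, we have $\tilde\phi_t=\sigma_n+\delta(x_i)+v_i+o(1)$ uniformly, so $e_t=o(1)$ there by (13). On the rest of $\{y^*\le bt\}$, we have $e_t\le b$. By (11), $\int_\Omega e_t\,dx=o(t)$. Hence $\tilde\delta_t-\delta_t\to0$, and $\delta_t\rightharpoonup\delta$.

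*Step 5: failure of strong convergence.* We have shown that, for $B=\partial j$ and $\xi^*=1$, every $\rho^{-1}I$ belongs to $\mathcal W$, with
$$D_{\rho^{-1}I}(\delta)=-\frac{c(\rho)}\rho\,\delta^-\mathcal H^2|_\Gamma.$$
The quotient $c(\rho)/\rho$ is strictly decreasing. By Lemma 1(iii), no $S_\rho$ is strongly directionally differentiable at $u^*$. ∎

Thus even weak differentiability for all step sizes does not imply twice epi-differentiability. Note that we only assert $u^*\in H^{-1}(\Omega)$; we make no claim about right-hand sides in $L^2(\Omega)$.

### 5.2 Perturbations of the diffusion coefficient

The perturbations constructed for Theorem 10 are nonlocal. For the $L^1$-norm, differential operators suffice. Let $\Omega\subset\mathbb R^d$ be open and bounded, and let $\xi^*\in\partial j(y^*)$ be arbitrary. For uniformly positive $a\in L^\infty(\Omega)$, put $L_a=-\operatorname{div}(a\nabla\cdot)$.

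**Proposition 15.** If $L_a\in\mathcal W$ for all $a$ in an $L^\infty$-neighborhood of some $a_0$, then $J_{\partial j}$ is directionally differentiable at $q^*$.

*Proof.* Fix $h\in L^2(\Omega)$ and let $\delta_t=S_{L_{a_0}}^t(h)\rightharpoonup\delta$. By (8), $V_t(a):=V_t(L_a,h)$ converges for all $a$ near $a_0$. Let $b\in L^\infty(\Omega)$ and let $|s|$ be small. The minimizers for $a_0$ and $a_0+sb$ differ by $O(s)$, uniformly in $t$. Inserting each into the other problem gives
$$\Big|V_t(a_0+sb)-V_t(a_0)-\frac s2\int_\Omega b\,|\nabla\delta_t|^2dx\Big|\le Cs^2.$$
Hence $\int_\Omega b|\nabla\delta_t|^2dx$ converges for every $b\in L^\infty(\Omega)$. By the Vitali–Hahn–Saks theorem, the functions $|\nabla\delta_{t_n}|^2$ are equi-integrable along any sequence $t_n\searrow0$.

The operator $B_t$ acts pointwise by bounded maximally monotone graphs through the origin. Therefore $\xi_t=h-L_{a_0}\delta_t$ satisfies $\|\xi_t\|_{L^1}\le\|h\|_{L^1}$. This is the estimate of [5]: replace the graphs by their Yosida approximations, test with an approximation of the sign of the solution, and pass to the limit.

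As in [3], we test $L_{a_0}(\delta_{t_n}-\delta)=h-\xi_{t_n}-L_{a_0}\delta$ with the truncation of $\delta_{t_n}-\delta$ at height $\eta>0$. These truncations tend weakly to zero in $H_0^1(\Omega)$, so
$$\limsup_{n\to\infty}\int_{\{|\delta_{t_n}-\delta|<\eta\}}a_0|\nabla(\delta_{t_n}-\delta)|^2dx\le\eta\,\|h\|_{L^1}.$$
The complementary sets have measure tending to zero, so their contribution vanishes by equi-integrability. Letting $\eta\searrow0$ gives $\delta_{t_n}\to\delta$ strongly. The density of $L^2(\Omega)$ in $H^{-1}(\Omega)$ and Lemma 1(iii) complete the proof. ∎

At the state of Theorem 14, the solution map of $u\in L_ay+\partial j(y)$ is therefore weakly directionally differentiable for every constant $a>0$. For an open and dense set of uniformly positive coefficients $a\in L^\infty(\Omega)$, it is not directionally differentiable even as a map into $L^2(\Omega)$.

## References

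[1] S. Adly and R. T. Rockafellar, Sensitivity analysis of maximally monotone inclusions via the proto-differentiability of the resolvent operator, *Math. Program.* 189 (2021), 37–54.

[2] G. Beer, Wijsman convergence of convex sets under renorming, *Nonlinear Anal.* 22 (1994), 207–216.

[3] L. Boccardo and F. Murat, Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations, *Nonlinear Anal.* 19 (1992), 581–597.

[4] J. M. Borwein and D. Noll, Second order differentiability of convex functions in Banach spaces, *Trans. Amer. Math. Soc.* 342 (1994), 43–81.

[5] H. Brezis and W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, *J. Math. Soc. Japan* 25 (1973), 565–590.

[6] C. Christof and C. Meyer, Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind, *Set-Valued Var. Anal.* 27 (2019), 469–502.

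[7] C. Christof and G. Wachsmuth, Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, *Appl. Math. Optim.* 81 (2020), 23–62. Numbering as in arXiv:1711.02720v1.

[8] D. Cioranescu and F. Murat, A strange term coming from nowhere, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997, 45–93.

[9] J. C. De los Reyes and C. Meyer, Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind, *J. Optim. Theory Appl.* 168 (2016), 375–409.

[10] J. I. Díaz, D. Gómez-Castro and T. A. Shaposhnikova, *Nonlinear Reaction-Diffusion Processes for Nanocomposites: Anomalous Improved Homogenization*, De Gruyter, 2021.

[11] C. N. Do, Generalized second-order derivatives of convex functions in reflexive Banach spaces, *Trans. Amer. Math. Soc.* 334 (1992), 281–301.

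[12] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* 93 (1965), 273–299.

[13] G. Wachsmuth, From resolvents to generalized equations and quasi-variational inequalities: existence and differentiability, *J. Nonsmooth Anal. Optim.* 3 (2022), 8537.

[14] M. Waurick, Nonlocal $H$-convergence, *Calc. Var. Partial Differential Equations* 57 (2018), 159.
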